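# Fractional Feature Group Sequencing and the Exact Greedy Bound for Anytime Linear Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to order costly feature groups so that every prefix supports a good linear prediction. Hu, Grubb, Bagnell and Hebert showed that a greedy prefix of cost $B$ explains at least a fraction $1-e^{-x}$ of the variance explained by any set of cost $K$. Here $x=\gamma B/K$, and $\gamma$ is the smallest eigenvalue of the normalized covariance. We improve this theorem in two ways. First, we give a new sequencing method with fraction $x-x^2/4$, which reaches $1$ at $x=2$. This holds in expectation for arbitrary costs. It also holds for one fixed sequence at all budgets that are large relative to the group costs, with an arbitrarily small loss in $x$. Second, we determine the exact worst-case curve of the original greedy methods. It lies strictly between these two fractions for every $0<x<4$.

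## 1 INTRODUCTION AND BACKGROUND

An anytime predictor must have an answer ready whenever it is stopped. If most of its time goes to computing features, its quality depends on the order in which it computes them. One order has to serve every budget.

Formally, let $X\in\mathbb R^{n\times D}$ be a feature matrix and $Y\in\mathbb R^n$ a response. The columns are split into $J$ groups. Group $g$ has cost $c_g>0$ and is whitened, so $\frac1nX_g^TX_g=I$. A set $S$ of groups has cost $c(S)=\sum_{g\in S}c_g$ and explained variance
$$F(S)=\tfrac1{2n}\|Y\|^2-\min_w\left\{\tfrac1{2n}\|Y-X_Sw\|^2+\tfrac\lambda2\|w\|^2\right\}.$$
For a sequence $G$, let $G_{\langle B\rangle}$ be its longest prefix of cost at most $B$. Let $\lambda^*$ be the smallest eigenvalue of $\frac1nX^TX$, and assume $\gamma=(\lambda^*+\lambda)/(1+\lambda)>0$.

Hu et al. [1] introduced cost-sensitive group versions of Orthogonal Matching Pursuit (CS-G-OMP) and Forward Regression (CS-G-FR). Their main theorem builds on Das and Kempe [2]. It states that if $B$ is the cost of a greedy prefix and $c(S)\le K$, then
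$$F(G_{\langle B\rangle})\ge(1-e^{-x})F(S),\qquad x=\gamma B/K. \tag{1}$$

Elenberg et al. [3] extended the exponential form of (1) to restricted strongly concave objectives. Other analyses of OMP carry a logarithmic factor in the accuracy or the condition number [4, 5, 6]. For a single sparsity target $k$, Axiotis and Sviridenko [7] match the best $k$-sparse loss to any accuracy with $O(\kappa k)$ features, where $\kappa$ is the restricted condition number. Their methods handle general convex losses, but they discard features and so do not produce a sequence. Lin, Mirrokni and Woodruff [8] show that the exponent of $\kappa$ cannot be lowered in polynomial time, under a Small-Set Expansion hypothesis.

Another family of methods solves the perspective relaxation of sparse regression at one budget and rounds the solution [9, 10, 11]. We use the same relaxation. We grow its solution monotonically, in the spirit of continuous greedy methods [12], and round it by unbiased sampling in the style of Maurey. The usual analysis of continuous greedy would return (1). Our improvement comes from a new invariant, Lemma 3.1.

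**Contributions**

- We give a sequencing method with guarantee $\sigma(x)$, where $\sigma(x)=x-x^2/4$ for $x\le2$ and $\sigma(x)=1$ for $x\ge2$ (Theorems 3.2 and 4.1).
- We replace $1-e^{-x}$ in (1) by a larger function $\rho(x)$, for the same algorithms and under the same hypotheses (Theorem 5.2).
- We show that $\rho$ is exact at every $x\in(0,4)$ (Theorem 5.3). Hence no analysis of CS-G-OMP or CS-G-FR can reach $\sigma$.

| $x=\gamma B/K$ | 1/2 | 1 | 2 | 4 |
|---|---|---|---|---|
| previous bound $1-e^{-x}$ | 0.39 | 0.63 | 0.86 | 0.98 |
| exact greedy curve $\rho$ (numerical values) | 0.41 | 0.68 | 0.94 | 1 |
| new method $\sigma$ | 0.44 | 0.75 | 1 | 1 |

Orthonormal features of equal value show that no guarantee in terms of $x$ can exceed $\min(1,x)$. We have $\sigma(x)\ge\frac34\min(1,x)$, and we do not know whether $\sigma$ is optimal.

## 2 COST-SENSITIVE FRACTIONAL METHOD

This section fixes the notation and describes the new method. Replace column $d$ by $(X_d/\sqrt n,\sqrt\lambda\,e_d)/\sqrt{1+\lambda}$ and the response by $y=(Y/\sqrt{2n},0)$. From now on $X$ denotes the new matrix. Then $X_g^TX_g=I$, $X^TX\succeq\gamma I$ and $F(S)=\|P_Sy\|^2$, where $P_S$ projects onto the span of $S$. Put
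$$b=X^Ty,\qquad A=X^TX-\gamma I\succeq0,\qquad Q(w)=2b^Tw-\|w\|_A^2-\gamma\|w\|^2,$$
where $\|w\|_A^2=w^TAw$. Thus $F(S)$ is the maximum of $Q$ over vectors supported on $S$.

Given a prefix $G$ with residual $r_G=y-P_Gy$, CS-G-OMP appends the group that maximizes $\|X_g^Tr_G\|^2/c_g$. CS-G-FR appends the group with the largest gain in $F$ per unit cost. Appending $g$ gains at least $\|X_g^Tr_G\|^2$. So under either rule the chosen group $g^+$ satisfies
$$\frac{F(G\cup g^+)-F(G)}{c_{g^+}}\ge\frac{\|X_g^Tr_G\|^2}{c_g}\quad\text{for all }g. \tag{2}$$

Our method plans with fractions of groups. For $z\in[0,1]^J$ define
$$\bar F(z)=\max_w\Big\{2b^Tw-\|w\|_A^2-\gamma\sum_g\|w_g\|^2/z_g\Big\},$$
where $z_g=0$ forces $w_g=0$. This function is concave, and it equals $F(S)$ at the indicator vector of $S$. Let $w$ be the maximizer and let $u=(b-Aw)/\gamma$. The first-order conditions give
$$w_g=z_gu_g,\qquad \bar F(z)=b^Tw=\|w\|_A^2+\gamma\sum_gz_g\|u_g\|^2. \tag{3}$$
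In particular $u=(\gamma I+AZ)^{-1}b$ is smooth in $z$, where $Z$ is the diagonal matrix with entry $z_g$ on group $g$.

Take a second point $z'$ with vectors $w',u'$, and put $d=z'-z$. Substituting $b=\gamma u+Aw$ in $b^Tw'$ and $b=\gamma u'+Aw'$ in $b^Tw$ gives
$$\bar F(z')-\bar F(z)=\gamma\sum_gd_g\langle u_g,u'_g\rangle. \tag{4}$$
Hence $\partial\bar F/\partial z_g=\gamma\|u_g\|^2$, and $\bar F$ is nondecreasing. Pairing $A(w'-w)=\gamma(u-u')$ with $w'-w$ gives
$$\|w'-w\|_A^2+\gamma\sum_gz_g\|u'_g-u_g\|^2=\gamma\sum_gd_g\langle u'_g,u_g-u'_g\rangle. \tag{5}$$

Let $c_{\rm tot}$ be the total cost of all groups.

> **Algorithm 1: Cost-Sensitive Fractional Sequencing**
>
> **Input:** checkpoints $0=B_0<B_1<\dots<B_N$ with $\gamma B_{N-1}<c_{\rm tot}\le\gamma B_N$.
>
> Set $z^0=0$ and $G=\emptyset$. Draw independent uniform thresholds $U_g\in(0,1]$. For $j=1,\dots,N$:
>
> 1. *Grow.* Let $z^j$ maximize $\bar F(z)$ subject to $z^{j-1}\le z\le1$ and $\sum_gc_gz_g=\min(\gamma B_j,c_{\rm tot})$.
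> 2. *Sample.* Append to $G$ the missing members of $T_j=\{g:\gamma U_g\le z^j_g\}$.
> 3. *Repair (optional).* Append groups by CS-G-OMP until $F(G)\ge\bar F(z^{j-1})$.

Each round solves one convex program, which we assume is solved exactly. The points $z^j$ are deterministic, and the method does not use $K$.

## 3 THEORETICAL ANALYSIS

This section proves the guarantee $\sigma$ at the checkpoints. Most of the work lies in Lemma 3.1.

Fix $S$ with $c(S)\le K$. Let $v$ be its optimal coefficient vector, extended by zero. Let $w^j,u^j$ be the vectors belonging to $z^j$. For $j<N$ define the gap, the price and the distance to the competitor by
$$\Delta_j=F(S)-\bar F(z^j),\qquad m_j=\max_{g:\,z^j_g<1}\frac{\gamma\|u^j_g\|^2}{c_g},$$
$$R_j=\|w^j-v\|_A^2+\gamma\sum_gz^j_g\|u^j_g-v_g\|^2.$$

**Lemma 3.1 (main).** *Suppose $j<N$ and $\Delta_j>0$, and put $k_j=K-\gamma B_j/2$. Then $k_j>0$ and*
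$$\Delta_j\le k_jm_j,\qquad \Delta_j\le(k_j/K)^2F(S).$$

**Theorem 3.2.** *For every checkpoint $B_j$, every $K$ and every $S$ with $c(S)\le K$,*
$$\bar F(z^j)\ge\sigma(\gamma B_j/K)\,F(S).$$
*Without the repair step, each $T_j$ is a prefix of the output sequence, and*
$$\mathbb E\,c(T_j)\le B_j,\qquad \mathbb E\,F(T_j)\ge\sigma(\gamma B_j/K)\,F(S).$$

Before the proofs, we explain where the improvement comes from. The argument behind (1) bounds the gap by $K$ times the price, and a fixed multiplier gives only exponential decay. Lemma 3.1 lowers the multiplier by half of every unit spent. Spending inside $S$ leaves less of $S$ to buy. Spending outside $S$ increases $R_j$, which is subtracted from the gap. Refitting can undo at most half of these effects. The next two lemmas make this precise.

**Lemma 3.3 (Using the Price).** *For $j<N$, $\ \Delta_j\le m_j\big(K-\sum_{g\in S}c_gz^j_g\big)-R_j$.*

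*Proof.* Drop the index $j$. Substituting $b=\gamma u+Aw$ in $F(S)=Q(v)$ gives
$$F(S)=\|w\|_A^2-\|w-v\|_A^2+\gamma\sum_g\big(2\langle u_g,v_g\rangle-\|v_g\|^2\big).$$
Subtracting (3), we obtain
$$\Delta=-R+\gamma\sum_{g\in S}(1-z_g)\big(2\langle u_g,v_g\rangle-\|v_g\|^2\big).$$
The last bracket is at most $\|u_g\|^2$, and $\gamma\|u_g\|^2\le mc_g$ whenever $z_g<1$. ∎

**Lemma 3.4 (Using the Growth Step).** *Let $1\le j<N$, $d=z^j-z^{j-1}$ and $\epsilon=\gamma(B_j-B_{j-1})$. Put*
$$D=\|w^j-w^{j-1}\|_A^2+\gamma\sum_gz^{j-1}_g\|u^j_g-u^{j-1}_g\|^2.$$
*Then $\gamma\|u_g^j\|^2\ge m_jc_g$ whenever $d_g>0$, and $m_j\le m_{j-1}$. Moreover, for some $s\in[0,\epsilon/2]$,*
$$D=s(m_{j-1}-m_j),\qquad \bar F(z^j)-\bar F(z^{j-1})\ge sm_{j-1}+(\epsilon-s)m_j\ge\epsilon m_j.$$

*Proof.* If the first claim failed, moving a little cost from $g$ to the group attaining $m_j$ would be feasible and would increase $\bar F$.

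If $d_g>0$, then $z^{j-1}_g<1$, so $\gamma\|u^{j-1}_g\|^2\le m_{j-1}c_g$. By (5),
$$0\le D\le\frac\gamma2\sum_gd_g\big(\|u_g^{j-1}\|^2-\|u^j_g\|^2\big)\le\frac\epsilon2(m_{j-1}-m_j).$$
This gives $m_j\le m_{j-1}$ and the existence of $s$. By (4) and (5), the gain in $\bar F$ equals $D+\gamma\sum_gd_g\|u^j_g\|^2$, which is at least $D+\epsilon m_j$. ∎

*Proof of Lemma 3.1.* The gaps are nonincreasing, so $\Delta_i>0$ for all $i\le j$. By Lemma 3.3, $m_i>0$ and $\Delta_i\le\kappa_im_i$, where
$$\kappa_i=K-\sum_{g\in S}c_gz_g^i-R_i/m_i.$$
In particular $\kappa_i>0$. We show by induction that $\kappa_i\le k_i$ and $\Delta_i\le(k_i/K)^2F(S)$. Both hold for $i=0$.

Apply Lemma 3.4 to round $i\ge1$, and put
$$R'=\|w^i-v\|_A^2+\gamma\sum_gz_g^{i-1}\|u^i_g-v_g\|^2.$$
The quantities $R_{i-1}$, $R'$ and $D$ are squared distances in the same seminorm. The triangle and Cauchy–Schwarz inequalities give
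$$\sqrt{R_{i-1}}\le\sqrt{m_i}\sqrt{R'/m_i}+\sqrt{m_{i-1}-m_i}\sqrt s\le\sqrt{m_{i-1}}\sqrt{R'/m_i+s}.$$
Since $v_g=0$ outside $S$, we also have $R_i\ge R'+m_i\sum_{g\notin S}c_gd_g$. Writing $k=k_{i-1}$, we conclude that
$$0<\kappa_i\le\kappa_{i-1}-\epsilon+s\le k-\epsilon+s\le k_i.$$
Thus $m_{i-1}\ge\Delta_{i-1}/k$ and $m_i\ge\Delta_i/(k-\epsilon+s)$. Substitute these in $\Delta_{i-1}-\Delta_i\ge sm_{i-1}+(\epsilon-s)m_i$ and rearrange:
$$\frac{\Delta_i}{\Delta_{i-1}}\le\frac{(k-s)(k-\epsilon+s)}{k^2}\le\frac{(k-\epsilon/2)^2}{k^2}=\frac{k_i^2}{k_{i-1}^2}.\qquad∎$$

*Proof of Theorem 3.2.* The first claim is immediate if $j=N$ or $\Delta_j\le0$. Otherwise Lemma 3.1 gives $x=\gamma B_j/K<2$ and $\Delta_j\le(1-x/2)^2F(S)$, as required.

Now drop the index $j$ from $z^j,w^j$. The indicators $\chi_g$ of the events $g\in T_j$ are independent, with means $p_g=\min(1,z_g/\gamma)$. Hence $\mathbb Ec(T_j)\le B_j$. Put $\hat w_g=\chi_gw_g/p_g$, with $\hat w_g=0$ if $z_g=0$. Then $F(T_j)\ge Q(\hat w)$. Using $X_g^TX_g=I$ and $\gamma\le1$,
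$$\mathbb EQ(\hat w)=Q(w)-\sum_{0<z_g<\gamma}\Big(\frac\gamma{z_g}-1\Big)\|w_g\|^2\ge Q(w)-\gamma\sum_{z_g>0}\Big(\frac1{z_g}-1\Big)\|w_g\|^2=\bar F(z). \tag{6}$$
∎

## 4 APPROXIMATION AT ALL LARGE BUDGETS

Theorem 3.2 controls averages at checkpoints. With the repair step, one fixed sequence meets the bound under hard budgets. Some restriction on the costs is necessary here. Hu et al. [1, Theorem 4.1] show that with orthogonal features of unbounded cost, no constant-factor guarantee at all budgets is possible for $B/K<4$. Let $\bar c=\max_gc_g$.

**Theorem 4.1.** *Let $0<\eta<1/10$. Run Algorithm 1 with repair and with $B_j=70\,\bar c\,\eta^{-5}(1+\eta)^{j-1}$ for $j\ge1$. With probability at least $1/2$, the cost of $G$ after round $j$ is at most $(1+8\eta)B_j$ for every $j$. Whenever this happens,*
$$F(G_{\langle B\rangle})\ge\sigma\big((1-10\eta)\gamma B/K\big)\,F(S)$$
*for all $B\ge140\,\bar c\,\eta^{-5}$, all $K$ and all $S$ with $c(S)\le K$.*

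The cost condition can be checked at training time. Redrawing the thresholds therefore yields a certified sequence after at most two attempts on average. We have not optimized the constants or the power of $\eta$.

*Proof.* In round $N$ the cost is $c_{\rm tot}\le B_N$. Fix a round $j<N$, drop its index, and keep the notation of (6). Let $\mathcal R=\{g:0<z_g<\gamma\}$. Sums over groups in this proof range over $\mathcal R$.

*Step 1: a concentrated target.* The value $Q(\hat w)$ need not be concentrated, so we allow a penalized correction $\delta$ supported on $\mathcal R$. Define
$$\Gamma=\max_\delta\{Q(\hat w+\delta)-\Pi(\delta)\},\qquad \Pi(\delta)=\eta^{-2}\sum\|\delta_g\|^2/p_g.$$
By (6), $\mathbb E\Gamma\ge\bar F(z^j)$. Put
$$r=y-Xw,\quad a_g=\gamma X_gu_g,\quad \zeta=\sum(\chi_g-p_g)a_g,\quad H=\sum p_gX_gX_g^T,\quad M=(I+\eta^2H)^{-1}.$$
Then $X\hat w=Xw+\zeta$, and the ridge regression formula gives
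$$\Gamma=\|y\|^2-(r-\zeta)^TM(r-\zeta).$$

Let $V=\gamma m_jB_j$, $\omega=\gamma m_j\bar c$ and $\Sigma=\sum p_ga_ga_g^T$. For $g\in\mathcal R$ we have $\|a_g\|^2\le\gamma m_jc_g$ and $X_g^Tr=\gamma(1-z_g)u_g$. Therefore
$$\operatorname{tr}\Sigma\le V,\qquad r^THr\le V,\qquad \Sigma\preceq\omega H.$$
Also $MHM\preceq H$ and $MHM\preceq I/(4\eta^2)$. We bound the variances of the three random parts of $\Gamma$.

- The linear part $2r^TM\zeta$ has variance at most $4r^TM\Sigma Mr\le4\omega V$.
- The diagonal part of $\zeta^TM\zeta$ has variance at most $\sum p_g\|a_g\|^4\le\omega V$.
- Its off-diagonal part has variance at most $2\operatorname{tr}(M\Sigma M\Sigma)\le\omega V/\eta^2$.

Hence $\operatorname{Var}\Gamma\le(3+1/\eta)^2\omega V\le4V^2\bar c/(\eta^2B_j)$. Lemma 3.4 gives $\bar F(z^j)-\bar F(z^{j-1})\ge\eta V/2$. By Chebyshev's inequality,
$$\Pr[\Gamma<\bar F(z^{j-1})]\le16\bar c/(\eta^4B_j).$$
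If $V=0$, then $\Gamma$ is constant and this probability is zero.

*Step 2: repair is cheap.* We adapt the recursion of Barron, Cohen, Dahmen and DeVore [13]. Suppose $\Gamma\ge\bar F(z^{j-1})$, and let $\delta$ attain $\Gamma$. If $\delta=0$, no repair is needed. Otherwise put $\Pi=\Pi(\delta)>0$ and $L=\sum\sqrt{c_g}\|\delta_g\|$. Cauchy–Schwarz gives $L^2\le\eta^2B_j\Pi$.

For the current prefix $G\supseteq T_j$, let $e=Q(\hat w+\delta)-F(G)$. While $F(G)<\Gamma$ we have $e>\Pi$. Concavity of $Q$ and $r_G\perp X\hat w$ give $e\le2\langle r_G,X\delta\rangle$. By (2), a repair step of cost $c$ then lowers $e$ by at least $ce^2/(4L^2)$. If $e$ stays positive, $1/e$ rises by at least $c/(4L^2)$.

All repair steps before the last therefore cost at most $4L^2/\Pi$ in total. The whole repair costs at most $4\eta^2B_j+\bar c\le5\eta^2B_j$.

*Step 3: all rounds.* The cost $c(T_j)$ has mean at most $B_j$ and variance at most $\bar cB_j$. So it exceeds $(1+\eta)B_j$ with probability at most $\bar c/(\eta^2B_j)$. Since $\sum_{j\ge1}1/B_j\le2/(\eta B_1)$, the total failure probability is at most $34\bar c/(\eta^5B_1)<1/2$. If nothing fails, the cost after round $j$ is at most
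$$(1+\eta)B_j+5\eta^2\sum_{i\le j}B_i\le(1+8\eta)B_j.$$

Finally assume the cost condition, and let $B\ge2B_1$. Take the largest $j\le N$ with $(1+8\eta)B_j\le B$. If $j=N$, the prefix contains every group. Otherwise $j\ge2$, because $(1+8\eta)(1+\eta)\le2$, and
$$B_{j-1}\ge\frac B{(1+8\eta)(1+\eta)^2}\ge(1-10\eta)B.$$
The repair step ensures $F(G_{\langle B\rangle})\ge\bar F(z^{j-1})$, and Theorem 3.2 completes the proof. ∎

## 5 EXACT WORST CASE OF GREEDY SEQUENCING

This section determines how far (1) can be improved without changing the algorithms. For $0<x\le4$, let $\phi\ge0$ be the solution on $[0,1]$ of
$$-\phi'(t)=\sqrt{x\Big(1-\frac{\phi(t)^2}{1-t^2}\Big)_+},\qquad\phi(1)=0. \tag{7}$$
Define $\rho(x)=\phi(0)^2$. At $x=4$ the solution is $1-t^2$, and we set $\rho(x)=1$ for $x>4$. Write $\psi=-\phi'$ and $\theta=\phi/(1-t^2)$.

**Lemma 5.1.** *The solution of (7) exists and is unique. The function $\psi$ is continuous and nondecreasing, and $\phi^2/(1-t^2)+\psi^2/x=1$ on $[0,1)$. For $0<x<4$, the function $\theta$ is continuous and positive on $[0,1]$, we have $t\theta<\psi$ there, and*
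$$1-e^{-x}<\frac{16x}{(4+x)^2}\le\rho(x)<\sigma(x).$$

**Theorem 5.2.** *Let $G$ be produced by CS-G-OMP or CS-G-FR, and let $B>0$ be the cost of one of its prefixes. For every $K$ and every $S$ with $c(S)\le K$,*
$$F(G_{\langle B\rangle})\ge\rho(\gamma B/K)\,F(S).$$

**Theorem 5.3.** *For every $x\in(0,4)$ and $\eta>0$ there are instances with singleton groups, unit costs, $\lambda=0$, a set $S$ of size $K$ and arbitrarily large integers $B$, such that $|\gamma B/K-x|\le\eta$ and both greedy methods satisfy*
$$0<F(G_{\langle B\rangle})\le(\rho(x)+\eta)F(S).$$

So $\rho$ cannot be replaced by any continuous function of $x$ that exceeds it at some point. Theorem 4.1 applies to these instances, which separates Algorithm 1 from both greedy methods under hard budgets. The instances have $\gamma\to0$, and a bound depending on $\gamma$ and $B/K$ separately may be larger than $\rho$. Lemma 5.1 and Theorem 5.3 are proved in the appendix.

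*Proof of Theorem 5.2.* By enlarging $K$ we may assume $x=\gamma B/K\le4$. We may also assume $F(S)=1$. Write $h=P_Sy=\sum_{g\in S}X_gv_g$. Let $G_0=\emptyset,\dots,G_L=G_{\langle B\rangle}$ be the prefixes, with projections $P_j$, and assume $F(G_L)<1$.

Let step $j$ have cost $c_j$ and gain $\delta_j=\|(P_j-P_{j-1})y\|^2$. Put
$$q_j=\langle y-P_jy,h\rangle,\qquad E_j=\|h-P_jh\|^2,\qquad \eta_j=E_{j-1}-E_j=\|(P_j-P_{j-1})h\|^2.$$
Then $q_0=E_0=1$ and $q_j\ge1-\sqrt{F(G_j)}>0$. We have
$$q_{j-1}-q_j\le\sqrt{\delta_j\eta_j},\qquad q_{j-1}\le\sqrt{\frac{\delta_j}{c_j}}\sum_{g\in S\setminus G_{j-1}}\sqrt{c_g}\|v_g\|,\qquad E_j\ge\gamma\sum_{g\in S\setminus G_j}\|v_g\|^2. \tag{8}$$
The first inequality is Cauchy–Schwarz, and the second follows from (2). The third holds because $h-P_jh$ is a combination of features with coefficient $v_g$ on each $g\in S\setminus G_j$.

In particular $\delta_j>0$. Define $0=t_0<\dots<t_L=1$ by $t_j-t_{j-1}=\alpha\sqrt{c_j\delta_j}/q_{j-1}$, where $\alpha$ is the normalizing constant. For $g\in S$, let $j(g)$ be the largest $j\le L$ with $g\notin G_{j-1}$. The second inequality in (8) gives
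$$\alpha B=\sum_j(t_j-t_{j-1})q_{j-1}\sqrt{c_j/\delta_j}\le\sum_{g\in S}t_{j(g)}\sqrt{c_g}\|v_g\|\le\Big(K\sum_{g\in S}t_{j(g)}^2\|v_g\|^2\Big)^{1/2}.$$
The third, followed by summation by parts, gives
$$\gamma\sum_{g\in S}t_{j(g)}^2\|v_g\|^2\le\sum_j(t_j^2-t_{j-1}^2)E_{j-1}=1-\sum_j(1-t_j^2)\eta_j.$$
Combining the two displays, the numbers $W_j=x\alpha^2c_j+(1-t_j^2)\eta_j$ satisfy $\sum_jW_j\le1$.

Now use the potential $q_j\phi(t_j)$. Since $\psi$ is nondecreasing,
$$\begin{aligned}q_{j-1}\phi(t_{j-1})-q_j\phi(t_j)&\le q_{j-1}(t_j-t_{j-1})\psi(t_j)+(q_{j-1}-q_j)\phi(t_j)\\&\le\sqrt{\delta_j}\,\big(\psi(t_j)\alpha\sqrt{c_j}+\phi(t_j)\sqrt{\eta_j}\big)\le\sqrt{\delta_jW_j}.\end{aligned}$$
The last step is Cauchy–Schwarz with the identity in Lemma 5.1. At $t_L=1$ it uses $\phi(1)=0$ and $\psi(1)\le\sqrt x$. Summing over $j$ gives
$$\phi(0)\le\sum_j\sqrt{\delta_jW_j}\le\sqrt{F(G_L)}.\qquad∎$$

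## A Additional Proof Details

### A.1 Proof of Lemma 5.1

*Existence and shape.* The right side of (7) is bounded and continuous in $\phi$, so a solution exists by Carathéodory's theorem. It is also nonincreasing in $\phi\ge0$, which gives a comparison principle. Suppose $f\ge0$, $f(1)=0$, and $f$ satisfies (7) with "$\le$". Then $f-\phi$ is nondecreasing wherever it is posit, so $f\le\phi$. Uniqueness follows.

Since $\phi\le\sqrt x(1-t)$, the function $\psi$ is continuous with $\psi(1)=\sqrt x$. Hence $\theta$ is continuous and positive, with $\theta(1)=\sqrt x/2$. Where $\psi>0$ and $t<1$, differentiation gives
$$\psi'=x\theta(1-t\theta/\psi),\qquad\theta'=\frac{2t\theta-\psi}{1-t^2}. \tag{9}$$
The function $\psi-t\theta$ is positive at $1$. At a largest zero in $(0,1)$ we would have $\psi>0$, $\psi'=0$ and $\theta'>0$. Its derivative there would be negative, which is impossible. So $\psi>t\theta$ on $(0,1]$. This gives the stated identity, and (9) gives the monotonicity of $\psi$.

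Let $x<4$ and $f=\psi/t$. By (9),
$$tf'=x\theta-x\theta^2/f-f\le\theta(x-2\sqrt x).$$
The right side is bounded above by a negative constant, so $f\to\infty$ as $t\to0$. Since $\psi'$ is bounded, $\psi(0)>0$. Thus $t\theta<\psi$ also at $t=0$, and $\rho(x)<1$.

*Lower bound.* Put $k=\sqrt x/2$, $t_\pm=1\pm t$ and $f=2kt_+t_-/(t_++k^2t_-)$. Then
$$-f'=\frac{2k(t_+^2-k^2t_-^2)}{(t_++k^2t_-)^2}\le\frac{2k(t_+^2-k^4t_-^2)}{(t_++k^2t_-)^2}=\sqrt{x\Big(1-\frac{f^2}{1-t^2}\Big)}.$$
By comparison, $\rho(x)\ge f(0)^2=16x/(4+x)^2$. This equals $1-\big(\frac{4-x}{4+x}\big)^2$, which exceeds $1-e^{-x}$ because $\log\frac{4+x}{4-x}>x/2$.

*Upper bound.* For $2<x<4$ we already have $\rho(x)<1=\sigma(x)$. For $x\le2$, write $\phi=\sqrt{1-t^2}\sin a$ with $a\in[0,\pi/2)$. Then (7) gives
$$\big(a\sqrt{1-t^2}\big)'=-\sqrt x+\frac{t(\tan a-a)}{\sqrt{1-t^2}}\ge-\sqrt x.$$
Hence $a(0)\le\sqrt x$, and $1-\rho(x)\ge\cos^2\sqrt x>(1-x/2)^2$. ∎

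### A.2 A Family of Hard Instances

Bad instances for greedy selection that use distracting features appear in [6, 14]. Ours alternate between blocks of useful features and much larger blocks of decoys, in proportions that can be prescribed.

**Lemma A.1.** *Let $n_k,\ell_k,\pi_k>0$ for $1\le k\le m+1$. Put $L_k=\sum_{l>k}\ell_l$ and $q_k=\sum_{l>k}\ell_l\pi_l$. Suppose $\beta_k:=q_{k-1}/(\pi_kL_k)<1$ for $k\le m$. Then there is a sequence of instances of the type in Theorem 5.3, with $B\to\infty$, along which both greedy methods satisfy*
$$\frac{\gamma B}K\to\frac{\sum_{k\le m}n_k/\beta_k^2}{\sum_{k\le m+1}n_k},\qquad\limsup\frac{F(G_{\langle B\rangle})}{F(S)}\le\frac1{q_0^2}\sum_{k\le m}n_k\pi_k^2\sum_{k\le m+1}\frac{\ell_k^2}{n_k}.$$

*Proof.* Both right sides are continuous in the $n_k$ and invariant under their common rescaling. So we may assume that the $n_k$ are integers, each at least $2$.

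*Parameters.* Put $\nu_k=q_{k-1}/L_{k-1}$, $\tau_k=L_k/\ell_k$ and $\mu_k=\beta_k\pi_k$. Then $\pi_{m+1}=\nu_{m+1}$, and for $k\le m$,
$$\pi_k=\nu_k+\tau_k(\nu_k-\nu_{k+1}),\qquad\mu_k=\nu_{k+1}+\frac{\pi_k}{\tau_k}=\nu_k\Big(1+\frac1{\tau_k}\Big),\qquad\beta_k\tau_k>1.$$
Since $\pi_k>\mu_k>\nu_k$, the sequence $\nu_k$ is decreasing. Increase each $\beta_k$ slightly, keeping $\mu_k=\beta_k\pi_k$, so that
$$\beta_k<1,\qquad\nu_{k+1}+\pi_k/\tau_k<\mu_k<(1+\beta_k)\nu_k.$$
It follows that
$$|\mu_l-\beta_l\nu|<\nu\quad\text{whenever }\nu\ge\nu_l. \tag{10}$$
To avoid ties between blocks, put $\pi_k'=\pi_k+\iota_k$ with $\iota_1>\dots>\iota_{m+1}>0$. Take these so small that
$$\nu_{k+1}+\pi'_k/\tau_k+\iota_1<\mu_k\quad\text{for all }k\le m. \tag{11}$$
All asymptotics below are as $\varepsilon\to0$ with these parameters fixed.

*Construction.* Take orthonormal vectors $e_1,\dots,e_{m+1},f_1,\dots,f_m$, and put $f_{m+1}=0$. Let $\xi_k=\tau_kf_k-\sum_{i<k}f_i$, so that $\sum_k\ell_k\xi_k=0$. The response is
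$$y=\sum_{k\le m+1}\sqrt{n_k}\,\pi'_ke_k-\varepsilon\sum_{k\le m}(\nu_k-\nu_{k+1})f_k.$$
A *block* with center $o$ consists of the unit vectors $o+\sqrt{1-\|o\|^2}\,s_i$. Here the $s_i$ are the unit vertices of a centered regular simplex. Each block's simplex spans a private subspace, orthogonal to all the $e_k$, all the $f_k$ and all other private subspaces. The features are:

- for $k\le m+1$, a *useful block* of size $n_k$ with center $\varepsilon^2e_k/\sqrt{n_k}+\varepsilon\xi_k$;
- for $k\le m$, a *decoy block* of size $N_k=\lceil n_k/(\beta_k^2\varepsilon^4)\rceil$ with center $-\beta_k\varepsilon\xi_k$.

Embedding these vectors in the hyperplane orthogonal to the all-ones vector and rescaling gives standardized data with $\lambda=0$.

Let $S$ be the union of the useful blocks, so $K=\sum_kn_k$. Its span contains $\sum_k\ell_ke_k/\sqrt{n_k}$, whose inner product with $y$ is at least $q_0$. Hence
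$$F(S)\ge q_0^2\Big/\sum_k\ell_k^2/n_k. \tag{12}$$

*The eigenvalue.* Coefficient vectors that are supported on one block and sum to zero are eigenvectors of the Gram matrix, with eigenvalue at least $1-o(1)$. Their orthogonal complement consists of the vectors that are constant on blocks.

Consider such a unit vector, with values $\alpha_k/\sqrt{n_k}$ on useful blocks and $\alpha'_k/\sqrt{N_k}$ on decoy blocks. Its quadratic form is
$$\varepsilon^4\|\alpha\|^2+\varepsilon^2\Big\|\sum_{k\le m+1}\sqrt{n_k}\alpha_k\xi_k-\sum_{k\le m}\beta_k\sqrt{N_k}\alpha'_k\xi_k\Big\|^2.$$
This equals $\varepsilon^4$ when $\alpha'=0$ and $\alpha_k\propto\ell_k/\sqrt{n_k}$. If it is at most $\varepsilon^4$, the independence of $\xi_1,\dots,\xi_m$ forces $\alpha'=O(\varepsilon^2)$, so $\|\alpha\|=1-o(1)$. Therefore $\gamma=(1+o(1))\varepsilon^4$.

*The OMP run.* We show by induction that stage $k\le m$ takes all of useful block $k$ and then all of decoy block $k$. Correlations with the residual are given in units of $\varepsilon^2$.

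At the start of stage $k$, the selected span is generated by $e_l,f_l$ for $l<k$ and the private subspaces of the earlier blocks. The residual $r$ then satisfies $\langle\xi_l,r\rangle=\varepsilon(\nu_k-\pi_l)$ for $l\ge k$. Useful block $l$ has correlation $\nu_k+\iota_l$, and decoy block $l$ has correlation $\mu_l-\beta_l\nu_k$. By (10), useful block $k$ wins.

Suppose $i<n_k$ of its members have been taken. After the earlier stages are projected out, their Gram matrix tends to that of $i$ simplex vertices, which is invertible. Each of their fitted coefficients is
$$\varepsilon^2\Big((\nu_k+\iota_k)\frac{n_k-1}{n_k-i}+o(1)\Big).$$
Their inner products with other blocks are $O(\varepsilon^2)$, so outside correlations change by $o(1)$. The remaining members have correlation $(\nu_k+\iota_k)n_k/(n_k-i)+o(1)$. So OMP completes the block.

At this point the part of $\operatorname{span}(e_k,f_k)$ orthogonal to the selected span is generated by the unit vector
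$$e'_k=(1+o(1))\Big(e_k-\frac{\varepsilon f_k}{\tau_k\sqrt{n_k}}\Big).$$
With the selected span projected out, the center of decoy block $k$ becomes $(1+o(1))e_k'/\sqrt{N_k}$. The Gram matrix of the projected decoys is therefore $aI+(a'/N_k)\mathbf 1\mathbf 1^T$, with $a\to1$ and $a'\to0$. Each has correlation $\beta_k\pi'_k+o(1)$.

Suppose a fraction $\vartheta$ of these decoys has been taken. By the form of the Gram matrix, the others still have correlation $\beta_k\pi_k'+o(1)$, and the residual has coefficient $(1-\vartheta)\sqrt{n_k}\pi_k'+o(1)$ on $e'_k$. Both estimates are uniform in $\vartheta$. The coefficients on $e_l,f_l$ for $l>k$ are unchanged. Put
$$\nu=\nu_{k+1}+(1-\vartheta)\pi_k'/\tau_k.$$
For $l>k$, useful block $l$ then has correlation $\nu+\iota_l+o(1)$, and decoy block $l$ has correlation $\mu_l-\beta_l\nu+o(1)$. By (10) and (11), decoy block $k$ keeps winning until it is complete. This closes the induction.

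*The FR run.* The FR score of a feature is its squared correlation divided by its squared distance from the selected span. That distance is at most $1$, and it is $1-o(1)$ in an untouched block. In every comparison above, the winner beats all other untouched blocks by a fixed margin, and no other block is partly selected. So FR takes the blocks in the same order.

After stage $m$ we have $B=\sum_{k\le m}(n_k+N_k)$. Hence $\gamma B\to\sum_{k\le m}n_k/\beta_k^2$ and $F(G_{\langle B\rangle})\to\sum_{k\le m}n_k\pi_k'^2$. Combine this with (12), and let the perturbations tend to zero. ∎

### A.3 Proof of Theorem 5.3

Fix $x\in(0,4)$. By Lemma 5.1 we may define on $[0,1]$
$$q(t)=\exp\Big(-\int_0^t\frac{x\theta}\psi\Big),\qquad L=\psi q,\qquad ds=\frac{xq}\psi\,dt.$$
From (9) and $(1-t^2)\theta^2+\psi^2/x=1$ we obtain
$$dq=-\theta\,ds,\qquad dL=-t\theta^2ds,\qquad d(q\phi)=-ds,$$
$$d(tL)=(\psi^2/x-t^2\theta^2)\,ds=(1-\theta^2)\,ds.$$
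Integrating over $[0,1]$ gives
$$\int ds=\phi(0),\qquad L(1)+\int\theta^2ds=\phi(0),\qquad L(1)+\int t^2\theta^2ds=\frac1x\int\psi^2ds. \tag{13}$$

Cut $[0,1]$ into equal intervals $I_1,\dots,I_m$. For $k\le m$ put
$$\ell_k=\int_{I_k}t\theta^2ds,\qquad\pi_k=\frac1{\ell_k}\int_{I_k}\theta\,ds,\qquad n_k=\frac1{\pi_k^2}\int_{I_k}ds.$$
Put also $\ell_{m+1}=n_{m+1}=L(1)$ and $\pi_{m+1}=q(1)/L(1)$. Then $L_k=L(k/m)$ and $q_k=q(k/m)$, and $1/\pi_k$ is a weighted average of $t\theta$ over $I_k$.

As $m\to\infty$, the number $\beta_k$ differs from the values of $t\theta/\psi$ on $I_k$ by a uniform $o(1)$. Since $\max_{[0,1]}t\theta/\psi<1$, Lemma A.1 applies for large $m$.

By (13), its limit for $\gamma B/K$ tends to
$$\frac{\int\psi^2ds}{L(1)+\int t^2\theta^2ds}=x.$$
Also $q_0=1$ and $\sum_{k\le m}n_k\pi_k^2=\phi(0)$. Cauchy–Schwarz gives $\ell_k^2/n_k\le\int_{I_k}\theta^2ds$ for $k\le m$, so $\sum_{k\le m+1}\ell_k^2/n_k\le\phi(0)$. The limiting ratio of explained variances is therefore at most $\phi(0)^2=\rho(x)$. ∎
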